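# INTRINSIC DIMENSION AND TIME COMPLEXITY OF HIERARCHIC CLUSTERING WITH CLUSTER CENTRES

Claude

*Autonomous unpublished manuscript*

*Keywords:* Hierarchic clustering, cluster centres, doubling dimension, nearest neighbours

## 1. Introduction

The median, centroid and Ward methods build a hierarchy by repeatedly replacing two clusters with a single centre. A fast implementation searches for neighbours among these centres, so its cost depends on how they are arranged. But the centres are made by the algorithm, and an assumption about the data does not obviously carry over to them.

Murtagh [1] isolated this difficulty. For $N$ uniform points in the plane he obtained expected time $O(N)$ for reciprocal nearest neighbour versions of the median and centroid methods, and $O(N\log N)$ for Ward's method. To do so he assumed that the centres are again uniform at every stage. He also noted that real data are seldom uniform, and that his grid search is practical only with few coordinates.

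Exact algorithms with quadratic time bounds are well known [2,3]. When the number $D$ of coordinates is fixed, closest-pair maintenance [4] gives $O(N\log N)$ time for the median and centroid methods, and spatial trees speed up Ward's method in practice [5]. For large $D$, the subquadratic algorithms of [6,7] allow approximate merges. The height bounds and parallel algorithms of [8] rest on packing arguments in $\mathbb R^D$ and again require small $D$.

Data with many coordinates often have few degrees of freedom. The usual measure of this is the doubling dimension, which governs the cost of neighbour searching [9–11]. Here Murtagh's difficulty returns, because averaging can destroy low dimension. For orthonormal $e_0,e_1,\dots$, the $N$ points $\pm2^ie_0+e_i$, $1\le i\le N/2$, have bounded doubling dimension, while their midpoints $e_i$ have dimension $\log_2(N/2)$.

We show that the three methods never behave in this way. Let the data be any $N$ distinct points of Euclidean space $\mathbb R^D$, of doubling dimension at most $k\ge1$. For each method:

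- The centres at any one stage have doubling dimension $O(k^2)$, whatever $N$ and $D$ may be (Proposition 4).
- The order $k^2$ is attained by some data sets (Proposition 5).
- The exact hierarchy can be computed in $2^{O(k^2)}DN\log N$ expected time, with unit-cost arithmetic (Proposition 7).

No distribution is assumed, and no bound on the ratio of largest to smallest distance. We know of no earlier subquadratic bound for any of the three exact methods in terms of intrinsic dimension alone.

## 2. Hierarchic clustering methods

The *dimension* of a metric space will mean the least $k$ such that each bounded subset is a union of at most $2^k$ sets of at most half its diameter.

**Hypothesis 1.** The data $X$ are $N\ge2$ distinct points of $\mathbb R^D$, of dimension at most $k$, where $k\ge1$.

Repeated halving shows that, for $0<\varepsilon\le2R$, the data in any ball of radius $R$ can be split into at most
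$$(4R/\varepsilon)^k \tag{1}$$
sets of diameter at most $\varepsilon$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

Each cluster $A$ carries a probability measure $\nu_A$ on its points, and its centre $c_A$ is the mean of $\nu_A$. When $A$ and $B$ merge, with $|B|\le|A|$,
$$\nu_{A\cup B}=(1-p)\nu_A+p\nu_B .$$
The weight $p\le\frac12$ and the dissimilarity $\delta$ are as follows.

| Method | $p$ | $\delta(A,B)$ |
|---|---|---|
| Median | $1/2$ | $\lVert c_A-c_B\rVert$ |
| Centroid | $\lvert B\rvert/(\lvert A\rvert+\lvert B\rvert)$ | $\lVert c_A-c_B\rVert$ |
| Ward | $\lvert B\rvert/(\lvert A\rvert+\lvert B\rvert)$ | $\sqrt{p\lvert A\rvert}\,\lVert c_A-c_B\rVert$ |

We call $B$ the *smaller child* of the merge, choosing arbitrarily if the sizes are equal. We call $\|c_A-c_B\|$ the *length* of the merge.

**Algorithm 1**

*Step 1.* Make each point a cluster.

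*Step 2.* Merge a pair of least dissimilarity.

*Step 3.* Repeat Step 2 while two or more clusters remain.

Ties are broken by the least point indices in the two clusters; Sections 3 and 4 hold for any rule. The successive partitions are the *stages*.

For $h=2^a$, $a\in\mathbb Z$, let $P_h$ be the first stage in which all dissimilarities exceed $h$. The final stage qualifies vacuously. *Phase $h$* consists of the stages from $P_h$ to $P_{2h}$ inclusive, and the merges between them. Each of these merges has $\delta\le2h$. A cluster is *present* in the phase if it belongs to one of its stages.

For Ward's method let $w(A)$ be the largest power of two not exceeding $\sqrt{|A|}$. For the other two methods let $w(A)=1$. The *scale* of $A$ in phase $h$ is $h/w(A)$. If $s$ is the larger of the scales of $A$ and $B$, the table gives
$$\delta(A,B)\le2h\ \Longrightarrow\ \|c_A-c_B\|\le4s, \tag{2}$$
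$$\delta(A,B)>h\ \Longrightarrow\ \|c_A-c_B\|>s/2. \tag{3}$$

All pairs in $P_h$ have $\delta>h$. Ward's method has no inversions [12], so for it this remains true throughout phase $h$. For the other methods it remains true of all pairs not containing the newest cluster (cf. [7]). This follows by induction: either the next merge removes the newest cluster, or the least dissimilarity exceeds $h$.

## 3. The arrangement of the cluster centres

We first bound the number of well-separated centres whose clusters are not too spread out. The proof is the standard Gaussian way of bounding the entropy of a convex hull.

Let $\xi$ be a standard Gaussian vector and $T$ a finite set. Dudley's inequality states that
$$\mathbb E\max_{y\in T}\langle\xi,y\rangle\le C\int_0^\infty\sqrt{\log n(T,\varepsilon)}\,d\varepsilon,$$
where $n(T,\varepsilon)$ is the number of balls of radius $\varepsilon$ needed to cover $T$. Sudakov's inequality states that the same expectation is at least $c\varepsilon\sqrt{\log|T|}$ if the points of $T$ are at least $\varepsilon$ apart. Both are in [13].

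**Proposition 1.** *Let $x\in\mathbb R^D$, and let $\nu_1,\dots,\nu_n$ be probability measures on $X$ with $\int\|y-x\|^{3/2}d\nu_i(y)\le R^{3/2}$. If their means are at least $\varepsilon R$ apart, then $\log n\le Ck/\varepsilon^2$.*

**Proof.** Some $x_0\in X$ is within $R$ of $x$. For $j\ge0$ put
$$\Gamma_j=\max\{\langle\xi,y-x_0\rangle: y\in X,\ \|y-x\|\le2^jR\}\ge0 .$$
By (1) and Dudley's inequality, $\mathbb E\Gamma_j\le C2^jR\sqrt k$. Each $\nu_i$ gives mass at most $2^{-3(j-1)/2}$ to the points farther than $2^{j-1}R$ from $x$. Its mean $m_i$ therefore satisfies
$$\langle\xi,m_i-x_0\rangle\le\sum_{j\ge0}2^{-3(j-1)/2}\,\Gamma_j .$$
Hence $\mathbb E\max_i\langle\xi,m_i\rangle\le CR\sqrt k$, and Sudakov's inequality finishes the proof. ∎

An *$r$-family* is a set of pairwise disjoint clusters which are present in one phase and all have scale $r$ in it. They need not belong to the same stage. A family *lies in* a ball if its centres do.

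Put $\kappa=8k$ and $K=C_0\sqrt k$, where $C_0\ge8$ is an absolute constant fixed below. Let $Q$ be the least number such that, for all $r$ and $R$, every $r$-family lying in a ball of radius $R$ has at most
$$Q\max\{1,R/(Kr)\}^{\kappa} \tag{4}$$
members. Clearly $1\le Q\le N$.

A cluster can become spread out only by using up many other clusters. A related observation underlies the potential function of [8]. We apply it to a whole family at once. The members must share the supply allowed by (4), and for a large family the unknown $Q$ cancels.

Write $\psi(z)=(1+\|z\|^2)^{3/4}$ and
$$\Psi_R(A)=\int\psi\big((y-c_A)/R\big)\,d\nu_A(y)\ \ge1 .$$

**Proposition 2.** *If $C_0$ is large enough, the following holds. Let an $r$-family with $n\ge\frac12Q(Kr/R)^2$ members lie in a ball of radius $R$. Then the average of $\Psi_R(A)$ over the family is at most $1.001$.*

**Proof.** Take $R$ as the unit of length. Let $h$ be the phase of the family and $\Psi$ the average in question.

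Choose a member $A$ uniformly at random. Descend its tree to a leaf, taking the smaller child of each merge with probability $p$. Let $z_i$ be the centre reached after $i$ steps, minus $c_A$, held constant once a leaf is reached. This is a martingale starting at $0$, and the expectation of $\psi$ at its final value is $\Psi$.

*One step.* The Hessian of $\psi$ at $z$ is at most $\frac32\max(1,\|z\|)^{-1/2}I$. Integrating along a segment gives
$$\psi(z+v)-\psi(z)-\langle\nabla\psi(z),v\rangle\le Cf(\|v\|),\qquad f(t)=\frac{t^2}{\sqrt{\max(1,\|z\|,t)}} .$$
To check this, use $\|z+tv\|\ge\|z\|/2$ for $0\le t\le1$ when $\|z\|\ge2\|v\|$. Otherwise use $\int_0^1\|z+tv\|^{-1/2}dt\le C\|v\|^{-1/2}$.

At a merge of length $d$, the martingale moves by at most $d$ with probability $p$, and by $pd$ otherwise. The function $f$ is increasing and $f(pd)\le pf(d)$. So the expected increase of $\psi$ is at most $Cpf(d)$.

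Now consider any merge in the tree of a member $A$. Let $B$ be its smaller child, and let $c_A+z$ be the centre it produces. Its *type* $(\rho,s,\theta)$ is defined as follows:

- $\rho$ is the least power of two with $\rho\ge\max(1,\|z\|)$;
- $s$ is the scale of $B$ in the phase of the merge;
- $\theta$ is the power of two with $\theta/2<\nu_A(B)\le\theta$.

The descent visits $B$ with probability $\nu_A(B)/n$. Let $W(\rho,s,\theta)$ be the sum of these probabilities over all merges of the given type. Since $d\le4s$ by (2),
$$\Psi-1\le C\sum_{\rho,s}\frac{s^2}{\sqrt{\max(\rho,s)}}\sum_\theta W(\rho,s,\theta). \tag{5}$$

*Two bounds on $W$.* The smaller children of merges of one type are pairwise disjoint. Indeed, if one were strictly inside another, it would have at most half its measure. The descent therefore visits at most one of them, so
$$W(\rho,s,\theta)\le\pi_\rho, \tag{6}$$
where $\pi_1=1$ and $\pi_\rho=\Pr(\max_i\|z_i\|>\rho/2)$ for $\rho\ge2$.

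These children make up at most three $s$-families. For the median and centroid methods, $s$ determines the phase. For Ward's method, $|B|=\nu_A(B)|A|$ and all members $A$ have the same $w(A)$. Thus $|B|$ is determined within a factor of $8$, and the phase $s\,w(B)$ takes at most three values.

The children lie in a ball of radius $1+\rho+4s\le Ks\Lambda$, where
$$\Lambda=\max\{1,4\rho/(Ks)\}.$$
By (4) there are at most $3Q\Lambda^\kappa$ of them. The assumption on $n$ gives $W\le6\theta\Lambda^\kappa/(Kr)^2$.

Next, $\theta\le8r^2/s^2$, because the merge occurs no later than phase $h$. For the median and centroid methods this follows from $s\le r$ and $\theta\le1$. For Ward's method it follows from
$$\nu_A(B)\le4w(B)^2/w(A)^2\le4r^2/s^2 .$$
Since $r/s$ is a power of two, $\theta=8\cdot2^{-j}r^2/s^2$ for an integer $j\ge0$. Hence
$$W(\rho,s,\theta)\le48\cdot2^{-j}\Lambda^\kappa/(Ks)^2 . \tag{7}$$

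*Summation.* By (7), the terms of (5) with $\Lambda=1$ total at most
$$\frac C{K^2}\sum_{\rho}\ \sum_{s\ge4\rho/K}\max(\rho,s)^{-1/2}\le\frac{C\log K}{K^2}.$$

If $\Lambda>1$, then $s=4\rho/(K\Lambda)<\rho$, and (7) reads $W\le3\cdot2^{-j}\Lambda^{\kappa+2}\rho^{-2}$. Use (6) for $j<(\kappa+2)\log_2\Lambda$, and (7) for the remaining $j$. This gives
$$\sum_\theta W\le\big(1+(\kappa+2)\log_2\Lambda\big)\pi_\rho+6\rho^{-2}.$$
The coefficient of this sum in (5) is $16\rho^{3/2}/(K\Lambda)^2$. For fixed $\rho$, the values of $\Lambda$ form a geometric progression of ratio $2$. These terms therefore total at most
$$\frac{C\kappa}{K^2}\sum_\rho\rho^{3/2}(\pi_\rho+\rho^{-2})\le\frac{C\kappa}{K^2}\Big(1+\mathbb E\max_i\|z_i\|^{3/2}\Big)\le\frac{C\kappa}{K^2}\Psi .$$
The last step is Doob's maximal inequality in $L^{3/2}$.

We have shown that $\Psi-1\le C(\kappa+\log K)K^{-2}\Psi$. The coefficient tends to zero as $C_0$ grows, uniformly in $k$, and the proposition follows. ∎

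Since $(1+1/256)^{3/4}>1.002$, we also have
$$\Psi_R(A)\le1.002\ \Longrightarrow\ c_A\text{ is within }R/16\text{ of }X. \tag{8}$$

**Proposition 3.** *$Q\le2^{Ck^2}$.*

**Proof.** By the definition of $Q$, there is an $r$-family of size $n\ge\frac12Q(R/(Kr))^\kappa$ lying in a ball of radius $R\ge Kr$. Let $x$ be the centre of the ball and $h$ the phase. Proposition 2 applies, so at least $n/2$ members have $\Psi_R\le1.002$. Call these *good*.

Suppose that $R\ge2Kr$. By (1), the data within $2R$ of $x$ split into at most $32^k$ sets of diameter at most $R/4$. By (8), the good centres then lie in at most $32^k$ balls of radius $R/2$. By (4), each of these balls holds at most $2^{1-\kappa}n$ of them. Thus $n/2\le2^{1-3k}n$, which is false. So $R<2Kr$.

Each good $A$ has $\int\|y-x\|^{3/2}d\nu_A\le(3R)^{3/2}$, by Minkowski's inequality. The measure $\nu_A$ is a mixture of the measures $\nu_B$ with $B\in P_h$ and $B\subseteq A$. At least one such $B$ satisfies the same inequality; choose one for each good $A$.

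The chosen clusters are distinct members of $P_h$, of scale at least $r$. By (3) their centres are more than $r/2$ apart. Proposition 1, with radius $3R$ and $\varepsilon=1/(12K)$, gives $\log(n/2)\le CkK^2$. Finally, $Q\le2n$. ∎

We can now bound the dimension of a stage. Fix a phase containing it. Consider any set of its centres which lie in a ball of radius $R$ and are more than $R/4$ apart.

For those within $R/16$ of $X$, the nearest data points are more than $R/8$ apart. By (1) there are at most $64^k$ of them.

Divide the others by scale. By (8) and Proposition 2, fewer than $\frac12Q(Kr/R)^2$ have scale $r$. The scales $r\le R/K$ therefore contribute at most $Q$ centres altogether. By (4), each larger scale contributes at most $Q$. The median and centroid methods have only one scale. For Ward's method, if the set has at least two centres, (3) excludes $r\ge4R$, which leaves $O(\log K)$ larger scales.

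The set thus has at most $64^k+CQ\log K$ points. Any set of centres of diameter $R$ is covered by the balls of radius $R/4$ about a maximal subset of this kind. This proves the main structural result.

**Proposition 4.** *Under Hypothesis 1, the centres at each stage of the median, centroid or Ward method have dimension at most $Ck^2$, where $C$ is an absolute constant.*

## 4. A worst-case hierarchy

We now show that the square is necessary. A point of $\mathbb R^k$ has $k$ parameters, but the covariance of a cluster has about $k^2/2$. We embed the points so that the centre of a cluster records its covariance.

*The embedding.* There is a map $\Phi$ from Euclidean space to a Hilbert space with $\|\Phi(y)-\Phi(y')\|^2=\|y-y'\|$ [14]. Let $Y,Y'$ be independent bounded random vectors, with characteristic functions $\varphi,\varphi'$ and independent copies $\tilde Y,\tilde Y'$. Then
$$\begin{aligned}\|\mathbb E\Phi(Y)-\mathbb E\Phi(Y')\|^2&=\mathbb E\|Y-Y'\|-\tfrac12\mathbb E\|Y-\tilde Y\|-\tfrac12\mathbb E\|Y'-\tilde Y'\|\\&=c\int_0^\infty\mathbb E_\xi|\varphi(\tau\xi)-\varphi'(\tau\xi)|^2\,\tau^{-2}d\tau .\end{aligned} \tag{9}$$
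This is the energy distance [15], up to a constant factor. Both formulas follow by taking $\Phi(y)$ to be the function $e^{i\tau\langle\xi,y\rangle}-1$ of $(\tau,\xi)$, with the $L^2$ norm displayed. The constant $c$ does not depend on the dimension.

*Subspaces.* Let $\ell$ be a large integer constant, fixed below; constants $C,c$ do not depend on it until then. Let $g\ge\ell$ be a large integer, and put $G=\ell g$ and $\lambda=2^{-1/G}$.

There are $m\ge2^{cg^2}$ subspaces of dimension $g$ in $\mathbb R^{3G}$ whose orthogonal projections satisfy
$$\operatorname{tr}(\Pi_a\Pi_b)\le g/\ell\qquad(a\ne b). \tag{10}$$
To see this, choose them by independent random rotations. A function on $SO(3G)$ which is $1$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $2e^{-cGt^2}$ [13]. For projections $\Pi,\Pi'$ of rank $g$, the function $U\mapsto\|\Pi U\Pi'\|_F$ is of this kind, and its mean is at most $\sqrt{g/(3\ell)}$. Each pair thus violates (10) with probability at most $2e^{-cg^2}$, and a union bound applies.

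Let $e_{a,1},e_{a,2},\dots$ run cyclically through an orthonormal basis of subspace $a$. With independent random signs $\epsilon_j$, put
$$Y_a=y_a+\sum_{j\ge1}\epsilon_j\lambda^je_{a,j},$$
where the offsets $y_a$ will be chosen later. For a string $\omega$ of $n$ signs, let $Y_{a,\omega}$ be $Y_a$ with its first $n$ signs fixed at $\omega$. We regard $(a,\omega)$ as a node of depth $n$ in a binary tree with root $a$.

Let $Z$ be the difference of two independent copies of $Y_1$, and put $S^2=\mathbb E\|Z\|^2$. The $g$ coordinates of $Z$ are independent and symmetric. Each has variance between $c\ell$ and $C\ell$, and fourth moment at most three times its squared variance. Hence
$$cG\le S^2\le CG,\qquad\operatorname{Var}\|Z\|^2\le CS^4/g. \tag{11}$$
At any node of depth $n$, the corresponding difference is distributed as an orthogonal image of $\lambda^nZ$.

*Siblings.* By (9), the vectors $\mathbb E\Phi(Y_{a,\omega})$ of two siblings of depth $n$ have squared distance $\beta\lambda^n$, where
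$$\beta=\mathbb E\|Z+2e_{1,g}\|-\mathbb E\|Z\| .$$
By the symmetry of $Z$, (11) and Chebyshev's inequality,
$$\beta\le\mathbb E\Big(\sqrt{\|Z\|^2+4}-\|Z\|\Big)\le2\Pr(\|Z\|<S/2)+4/S\le C_1/S,$$
for an absolute constant $C_1\ge1$. The last step uses $S\le Cg$.

*Different roots.* Take two nodes with roots $a\ne b$ and depths in $\{n-1,n\}$. Let $\varphi_1,\varphi_2$ be their characteristic functions, and $Z_1,Z_2$ their differences of independent copies. Fix $\tau$ with $1\le\tau\lambda^nS\le2$, and put
$$u_i(\xi)=|\varphi_i(\tau\xi)|^2=\mathbb E\cos\langle\xi,\tau Z_i\rangle .$$
Gaussian integration gives
$$\mathbb E_\xi\big[(g-\|\Pi_a\xi\|^2)\cos\langle\xi,v\rangle\big]=\|\Pi_av\|^2e^{-\|v\|^2/2}.$$
Using (11) for the first term below and (10) for the second,
$$\mathbb E_\xi\big[(g-\|\Pi_a\xi\|^2)(u_1-u_2)\big]\ge\mathbb E\big[\|\tau Z_1\|^2e^{-\|\tau Z_1\|^2/2}\big]-\mathbb E\|\tau\Pi_aZ_2\|^2\ge c-C/\ell .$$
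The factor $g-\|\Pi_a\xi\|^2$ has second moment $2g$. For large $\ell$, the Cauchy–Schwarz inequality therefore gives $\mathbb E_\xi(u_1-u_2)^2\ge c/g$.

Also $|u_1-u_2|\le2|\varphi_1(\tau\xi)-\varphi_2(\tau\xi)|$. Integrating over this range of $\tau$ in (9) shows that the squared distance is at least
$$c\lambda^nS/g\ \ge\ c_1\ell\lambda^n/S, \tag{12}$$
whatever the offsets, with $c_1$ absolute. Now fix $\ell$, large enough also that $c_1\ell\ge10C_1$.

*The data.* Take orthonormal vectors $f(\omega)$, one for each sign string. Put $\gamma^2=2C_1/S$ and
$$t(\omega)=\gamma\sum_{j\le|\omega|}\omega_j\lambda^{j/2}f(\omega_1\dots\omega_{j-1}),\qquad x(a,\omega)=\big(\mathbb E\Phi(Y_{a,\omega}),\,t(\omega)\big).$$
Each $x(a,\omega)$ is the midpoint of its two children. Let $X$ consist of these points at depth $L$, where $L$ is chosen below. Being finite, $X$ embeds isometrically in $\mathbb R^N$.

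Suppose the current clusters are nodes of depths $n$ and $n-1$. Siblings of depth $n$ have squared distance $(4\gamma^2+\beta)\lambda^n<5\gamma^2\lambda^n$. Every other pair is farther apart:

- Siblings of depth $n-1$ have squared distance $(4\gamma^2+\beta)\lambda^{n-1}$.
- Other pairs with the same root have squared distance at least $5\gamma^2\lambda^n$, from $t$ alone.
- Pairs with different roots have squared distance at least $5\gamma^2\lambda^n$, by (12).

Ward's size factor is least when both nodes have depth $n$. By induction, all three methods merge siblings, depth by depth, until the centres are the $m$ roots.

Suppose that $\|y_a\|\le1/S$ for all $a$. The inequality $\sqrt u\ge(3u-u^2)/2$ and (11) give $\mathbb E\|Z\|\ge S-CS/g$. By (9), two roots have squared distance at most
$$2/S+S-\mathbb E\|Z\|\le C\ell/S .$$
With (12), all distances between roots agree within a constant factor. A bounded number of halvings separates them, so their dimension is at least $c\log m\ge cg^2$.

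*The dimension of the data.* Put $\rho^2=\lambda^LS$, and choose the $y_a$ independently and uniformly in the ball of radius $1/S$. The probability that some two leaves with different roots have means $\mathbb EY_{a,\omega}$ within $100\rho^2$ of each other is at most
$$m^24^L(100\lambda^LS^2)^{3G}=m^2(100S^2)^{3G}2^{-L}.$$
Fix $L$ and offsets for which this does not happen.

By Jensen's inequality, each leaf $x(a,\omega)$ is within $\rho$ of the point
$$x'(a,\omega)=\big(\Phi(\mathbb EY_{a,\omega}),\,t(\omega)\big).$$
The set $\Phi(\mathbb R^{3G})$ has dimension $O(G)$. The distance between the $t$-vectors of two leaves is a decreasing function of the first position $j$ at which the strings differ. It is at least halved when $j$ increases by $2G$. So the $t$-vectors, and hence the points $x'$, have dimension $O(G)$.

Consider a subset of $X$ of diameter $d$. If $d\ge8\rho$, split the corresponding points $x'$ into $2^{O(G)}$ sets of diameter at most $d/4$. This splits the subset into parts of diameter at most $d/2$.

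If $d<8\rho$, the points $x'$ are within $10\rho$ of one another, so the leaves have a common root. Strings first differing at $j\le L-G$ have squared $t$-distance at least
$$\gamma^2G\lambda^{j+G}\ge c\rho^22^{(L-j)/G}.$$
Hence the strings agree except in their last $O(G)$ positions, and the subset has only $2^{O(G)}$ points.

So $X$ has dimension $O(g)$. Taking $g$ to be a small constant multiple of $k$ gives the following.

**Proposition 5.** *For every sufficiently large $k$ there is a finite Euclidean data set of dimension at most $k$ on which the median, centroid and Ward methods all reach a stage whose centres have dimension at least $ck^2$.*

## 5. Algorithm 1 with preprocessing

From now on $M$ denotes a quantity bounded by $2^{O(k^2)}$, which may change from line to line. Two clusters in the same stage of phase $h$ are *close* if their centres are within five times the larger of their scales. By (2), only close pairs can be merged.

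In Ward's method a small cluster may be close to very many large ones. Nevertheless the total is linear.

**Proposition 6.** *The number of close pairs, summed over all phases, is at most $MN$.*

**Proof.** Consider first the median and centroid methods. By (4), a cluster is close to at most $Q$ others in any stage. Pairs containing a cluster formed during the phase can be counted when the younger cluster is formed, so they number at most $QN$ in all. If both clusters are in $P_h$, one is merged before $P_{8h}$, and we charge the pair to that one. No cluster is charged more than $3Q$ times.

For Ward's method, let the *class* of $A$ be $\lfloor\log_2|A|\rfloor$. A *strand* is a maximal chain of nested clusters of one class. A cluster has at most one child of its own class. Members of different strands of class $v$ are therefore disjoint, and there are at most $N2^{-v}$ such strands. Two strands *meet* in a phase if a member of one is close to a member of the other.

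In phase $h$, class $u$ has scale between $\sigma_u=2^{-u/2}h$ and $\sqrt2\sigma_u$. A strand of class $v$ passes from one member to the next by absorbing a cluster $B$ of some class $u<v$. By (2) its centre moves by at most
$$\min\big\{4h|B|2^{-v},\ 12\cdot2^{(u-v)/2}\sigma_v\big\}. \tag{13}$$
It absorbs fewer than $2^v$ points in all. If it travels a distance $d_h$ in phase $h$, then
$$\sum_h d_h/h\le4 . \tag{14}$$

*(a) In one phase, a strand of class $v$ meets at most $M$ strands of each class $u\le v$.*

Choose $J$ with $12Q\sum_{j>J}2^{-j/2}\le1$ and $2^J=O(Q^2)$. Cut the members present in the phase into pieces at each absorption of class at least $v-J$. There are at most $2^J$ pieces.

Within a piece the centre stays within $\sigma_v$ of its first position. Suppose inductively that it has done so up to a given absorption. The clusters of class $u$ absorbed in the piece, this one included, form a family lying in a ball of radius six times their scale. By (4) there are at most $Q$ of them. Summing (13) over $u<v-J$ bounds the total movement by $\sigma_v$.

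Now choose one close member from each strand of class $u$ which meets the piece. These also form a family in such a ball, so there are at most $Q$ of them. This proves (a). In particular, a strand absorbs at most $M$ clusters of each class per phase.

Put $T_v=\lceil50\cdot2^{v/2}\rceil$. A strand of class $v$ with a member present in phase $h$ is *lasting* in that phase if it still has a member in $P_{2^{T_v}h}$. It is present without being lasting in at most $T_v$ phases.

*(b) Two strands lasting in phase $h$ cannot have members, present in that phase, whose centres are within $14h$.*

Suppose they do, and let $v$ be the smaller class. For $1\le i\le T_v$, let $x_i$ be their distance in $P_{2^ih}$ divided by $2^ih$. Put $x_0=14$. Then $x_{i+1}\le(x_i+a_i)/2$, where $a_i$ is their combined travel in phase $2^ih$ divided by $2^ih$. By (14), $\sum a_i\le8$, so $\sum_{i=1}^{T_v}x_i\le22$. But (3) gives $x_i>\frac12\,2^{-v/2}$, so the sum exceeds $25$. This proves (b).

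Fix a phase and a strand $\mathcal S$ of class $v$. Consider the close pairs joining a member of $\mathcal S$ to a cluster of class at most $v$, and let $u$ be the largest class of these partners. By (a), at most $M(u+1)$ partner strands occur. Each of them, and $\mathcal S$ itself, has at most $M(u+1)$ members in the phase. So there are at most $M(u+1)^3$ such pairs.

If $\mathcal S$ is not lasting, charge these pairs to $\mathcal S$. Otherwise charge them to a partner strand $\mathcal S'$ of class $u$. By (b), $\mathcal S'$ is not lasting. Nor does it meet a second lasting strand, since that would come within $5h+4h+5h$ of $\mathcal S$.

A strand is thus charged at most twice in a phase, and only when it is not lasting. The total is at most
$$\sum_{v\ge0}N2^{-v}\cdot T_v\cdot2M(v+1)^3=O(MN).\qquad∎$$

It remains to find these pairs quickly. We count arithmetic operations, rounding and logarithms at unit cost.

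*Preprocessing.* We remove the dependence on the range of distances by a standard device (cf. [11]). A *2-spanner* of $X$ is a graph on $X$ which joins every two points by a path of at most twice their distance. One with $2^{O(k)}N$ edges can be built with $2^{O(k)}N\log N$ expected operations and distance evaluations [11]. A deterministic construction is given in [16].

The *$h$-groups* are the connected components formed by the spanner edges of length at most $10Nh$. Each has diameter at most $10N^2h$.

Before $P_h$, every merge has length at most $2h$, so each point is within $2(N-1)h$ of the centre of its cluster. In any stage up to $P_h$, all points of two clusters with $\delta\le h$ are then within $5Nh$ of one another. They therefore lie in one $h$-group.

It follows that the $h$-groups evolve independently up to $P_h$. Running Algorithm 1 within a group gives the restriction of the full run. The phases agree as well: once all dissimilarities in a group exceed some $h'\le h$, the full run leaves that group alone until $P_{h'}$. Let $H$ be the least power of two with $H\ge N$.

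**Algorithm 2**

*Step 1.* Build the spanner and sort its edges. Take $h$ to be a power of two so small that all $Hh$-groups are single points.

*Step 2.* If no $Hh$-group contains two clusters, raise $h$ to the least power of two for which one does.

*Step 3.* In each $Hh$-group with at least two clusters, carry out the phases $h'=h,2h,\dots,Hh/2$. In phase $h'$, keep a heap of close pairs which includes all pairs with $\delta\le2h'$. Merge its least pair while that pair has $\delta\le2h'$, discarding entries whose clusters no longer exist.

*Step 4.* Replace $h$ by $Hh$. Go to Step 2 if two or more clusters remain.

Step 2 skips no merge, because after $h$ is raised no $(Hh/2)$-group, and hence no $h$-group, contains two clusters. So Algorithm 2 makes exactly the merges of Algorithm 1. Their original order can be recovered in $O(N\log N)$ time, by repeatedly taking the least merge whose two clusters have been formed. The groups are maintained by one scan of the sorted edges with a union–find structure.

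Two clusters in a group treated in Step 3 have $\delta\le10N^{5/2}Hh\le H^8h$. If the group begins with $n\ge2$ clusters, at least $n/2$ of them therefore disappear within eight executions of Step 3. Fewer than $2N$ clusters ever exist, so over all the groups treated,
$$\sum n\le32N. \tag{15}$$

*Searching within a group.* We use nested nets, as in [9,10]. Put $\rho_i=2^ih/(8H)$, stopping when $\rho_i$ exceeds $10N^2Hh$. There are $O(\log N)$ levels.

Let $V_0$ be the set of current centres. For $i\ge1$, maintain a set $V_i\subseteq V_{i-1}$ of points more than $\rho_i$ apart. Each point of $V_{i-1}$ has a parent in $V_i$ within distance $\rho_i$, and is its own parent if it lies in $V_i$. Descendants of a point of $V_i$ are thus within $2\rho_i$ of it. Each point of $V_i$ stores its children and its *neighbours*, the other points of $V_i$ within $34\rho_i$.

For a point $x$, let $U_i$ be the set of points of $V_i$ within $40\rho_i$ of $x$. By Proposition 4, these sets and all the stored lists have size at most $M$. At level $0$ this uses the separation given by (3), which holds for all centres but one. The parents of $U_{i-1}$ lie in $U_i$, so all the $U_i$ can be found from the top down in $MD\log N$ time.

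To insert or delete $x$, find the $U_i$ and work upwards, removing $x$ from each level in the case of a deletion. Each point of $V_{i-1}$ without a parent is given one within $\rho_i$ if possible, and is otherwise added to $V_i$. By induction these points are within $\rho_i$ of $x$. There are at most $M$ of them, and their parents and neighbours are in $U_i$ or among the added points. An update therefore takes $MD\log N$ time.

At the start of a phase, consider a cluster $A$ of scale $s=8\rho_i$. By (3), no other centre is within $4\rho_i$ of $c_A$. So $c_A$ is in $V_i$ and is its own only descendant there. Every other centre within $4s$ of $c_A$ descends from one of its neighbours, and all such descendants are within $36\rho_i<5s$.

Listing these descendants for every $A$ finds all pairs required by (2), and only close pairs. It takes constant time per cluster and $O(D+\log N)$ time per pair, including the heap operations.

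After a merge, delete the two old centres. The remaining centres are separated as in (3). Let $x$ be the new centre and $8\rho_i$ its scale, and find the sets $U_j$ for $x$. The required partners are of two kinds:

- Those of scale at most $8\rho_i$ descend from points of $V_i$ within $34\rho_i$ of $x$, and are listed as before.
- One of larger scale $8\rho_j$ belongs to $V_j$ and is within $32\rho_j$ of $x$, so it is found by scanning $U_j$.

Then insert $x$.

Each close pair is listed at most twice in a phase. Apart from the listing, a group with $n$ clusters costs $MDn\log N$ time for its $O(n)$ updates and $O(\log N)$ phases. Combining (15) with Proposition 6 gives the time bound.

**Proposition 7.** *Under Hypothesis 1, Algorithm 2 computes the exact median, centroid or Ward hierarchy, including any inversions, in $2^{O(k^2)}DN\log N$ expected time with unit-cost arithmetic. This holds for every input; the only random choices are those made in building the spanner.*

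## 6. Conclusion

Proposition 4 supplies a provable substitute for the assumption that cluster centres are distributed like the data. They inherit its low intrinsic dimension, and by Proposition 5 the worst-case loss is exactly quadratic in order. This is enough to compute all three hierarchies in $O(DN\log N)$ expected time whenever the intrinsic dimension is bounded. The time remains $DN^{1+o(1)}$ as long as $k=o(\sqrt{\log N})$.

These results do not establish the probabilistic form of Murtagh's hypothesis, and they do not bound the number of passes of his reciprocal nearest neighbour algorithm. The constants are large, and no experiments have been made. Finally, Proposition 5 concerns the dimension of the centres. Whether a different algorithm can replace $2^{O(k^2)}$ by $2^{O(k)}$ in the running time remains open.
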